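# Optimal Performative Risk Control: The Exact Trade-off between Rounds, Samples and Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative risk control, a decision threshold is calibrated while the data distribution reacts to it. Every deployed threshold must have risk at most $\alpha$, and the last one must have risk at least $\alpha-\varepsilon$. Li, Chen, Mao, Lei and Deng (2025) achieved $\varepsilon=O(\log n/\sqrt n)$ with $n$ samples per round. We determine the smallest $\varepsilon$ that any procedure can guarantee in $T$ rounds with probability $1-\delta$. Our bounds match up to universal constants for all $n$ and $T$. As $\delta$ and $\varepsilon$ tend to zero, they also match in the leading constant, and the optimum is asymptotic to the solution of

$$\sum_{j\ge1}\Big(\varepsilon-\frac{2j\tau L}{T}\Big)_+^2=\frac{2\alpha(1-\alpha)\log(1/\delta)}{n}.$$

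Here $\tau$ bounds the sensitivity of the distribution and $L$ is the length of the threshold range. Our procedure works with as little as one sample per round and pays no logarithmic factor for being safe in every round. An adaptive version has a nearly optimal cost for each monotone risk curve. It attains the parametric rate when the curve crosses $\alpha$ with nonzero slope.

## 1 Introduction

Risk control turns a black-box model into a decision rule with a statistical guarantee by tuning one threshold on calibration data (Bates et al., 2021). In lending and similar applications, people respond to the threshold in use. This effect is called *performativity* (Perdomo et al., 2020). A threshold that looks safe on current data may then be unsafe once deployed.

Li et al. (2025) introduced *Performative Risk Control* (PRC) for this setting. Their procedure starts at a harmless threshold and relaxes it in steps, collecting $n$ new samples before each step. We ask how well any procedure of this kind can do.

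**Formalizing the goal.** Deploying a threshold $\lambda$ induces a distribution $\mathcal D(\lambda)$ and incurs the risk $R(\lambda)=\mathbb E_{z\sim\mathcal D(\lambda)}\ell(z,\lambda)$. With probability $1-\delta$, the risk should stay at most $\alpha$ throughout and finish at least $\alpha-\varepsilon$. We call $\varepsilon$ the *tightness*; Li et al. denote it by $\Delta\alpha$. Their main result, Theorem 3.3, gives this guarantee within $\tilde T$ rounds provided that

$$\varepsilon\ \ge\ \frac{2\tau L}{\tilde T}+2c(n,\delta/\tilde T),\tag{1}$$

where $c(n,\delta')$ is the half-width of a confidence interval based on $n$ samples. Each of their steps uses only the latest batch, and the error probability is divided among all steps.

**Our contribution.** We remove both losses and prove matching lower bounds. Let $\varepsilon^*$ be the best tightness that can be guaranteed in $T$ rounds.

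1. *The optimal rate.* For all $n,T\ge1$, $\alpha\le1/2$ and $\delta\le1/4$, the value $\varepsilon^*$ is within universal constant factors of $\min\{\alpha,\bar\varepsilon\}$, where
$$\bar\varepsilon=\frac{\tau L}{T}+\Big(\frac{\alpha\tau L\log(1/\delta)}{nT}\Big)^{1/3}+\Big(\frac{\alpha\log(1/\delta)}{nT}\Big)^{1/2}.\tag{2}$$
2. *The optimal constant.* Asymptotically, $\varepsilon^*$ solves the equation in the abstract, whatever the relative sizes of $n$ and $T$.
3. *Adaptation.* On a given problem, the number of rounds is bounded by an integral along its risk curve. A lower bound of nearly the same form holds for every monotone curve.

For fixed $\delta$ and $T\asymp n^{\xi}$ with $\xi\ge1/2$, Li et al. report tightness $O(\log n/\sqrt n)$. The optimum is $\Theta(n^{-(1+\xi)/3})$.

Part of this gap can be closed by merging rounds in their procedure, so we also compare total sample budgets. Put $\sigma^2=\alpha(1-\alpha)$. Allow their procedure any batch size and the favorable width $c(n,\delta')=\sqrt{2\sigma^2\log(1/\delta')/n}$. Writing $2\tau L/\tilde T=\theta\varepsilon$ and using $\theta(1-\theta)^2\le4/27$ on $[0,1]$, condition (1) forces

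$$n\tilde T\ \ge\ 108\,\frac{\sigma^2\tau L}{\varepsilon^3}\log\frac{2\tau L}{\varepsilon\delta}.$$

We show that, as $\varepsilon,\delta\to0$, the necessary and sufficient budget is

$$(12+o(1))\,\frac{\sigma^2\tau L}{\varepsilon^3}\log\frac1\delta .$$

### 1.1 Related Work

**Calibration under performativity.** The model and the three requirements in Section 2 are those of Li et al. (2025). We know of no later improvement of their theorem and no earlier lower bound for their problem. Jagadeesan et al. (2022) use sensitivity to transfer confidence bounds between deployments for regret minimization. Mahrous and Di Pietro (2026) prove minimax bounds for conformal coverage at a performative equilibrium, with no safety requirement on earlier deployments.

**Sequential risk control.** Checking only the first unsafe candidate is the idea behind fixed-sequence testing in risk control (Bates et al., 2021; Angelopoulos et al., 2021). Xu et al. (2024) and Hultberg et al. (2026) give anytime-valid guarantees for a risk function that does not react to deployment. Fixed-sequence testing removes the union bound from the safety guarantee. It does not prevent a premature stop, which is the obstacle to tightness here.

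**Safe exploration.** Expanding a safe region with a Lipschitz bound is standard (Sui et al., 2015; Wang et al., 2022). Our integral bound resembles the characterization of certified Lipschitz optimization by Bachoc et al. (2021).

**Tools we borrow.** Our *audit* uses growing samples and a receding cutoff. This device is due to Grossman and Moshkovitz (2015), who used it to find a biased coin; see also Gong and Sellke (2023). Our *screen* is a betting statistic (see Waudby-Smith and Ramdas, 2024) with essentially triangular weights. Such weights are known to be optimal for testing a Lipschitz function at one point (Armstrong and Kolesár, 2018). The lower bound combines a change of measure in the style of Lai and Robbins (1985) with a pathwise bound on how fast a safe procedure can move.

## 2 Setup

### 2.1 Setting and Notation

Let $\Lambda=[\lambda_{\min},\lambda_{\rm safe}]$ have length $L>0$. Fix $\alpha,\delta\in(0,1)$ and $\tau>0$. Write

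$$R(\lambda,\lambda')=\mathbb E_{z\sim\mathcal D(\lambda)}\ell(z,\lambda'),\qquad R(\lambda)=R(\lambda,\lambda).$$

Logarithms are natural unless a base is shown. The symbols $c_0$ and $C$ denote positive universal constants.

**Loss.** The loss takes values in $[0,1]$. It is continuous and non-increasing in $\lambda$, with $\ell(z,\lambda_{\rm safe})=0$. Following Li et al., we take the other endpoint to be unsafe: $R(\lambda_{\min})>\alpha$.

**Sensitivity.** For all $\lambda_1,\lambda_2,\lambda\in\Lambda$,

$$|R(\lambda_1,\lambda)-R(\lambda_2,\lambda)|\le\tau|\lambda_1-\lambda_2|.\tag{3}$$

A pair $(\ell,\mathcal D)$ with these properties is an *admissible problem*. Li et al. assume that the law of $\ell(z,\lambda)$ is $\gamma$-Lipschitz in the deployed threshold for the Wasserstein distance $W_1$, with $\gamma\le\tau$. This implies (3). Our upper bounds use only (3), and all problems in our lower bounds satisfy their stronger assumption.

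### 2.2 Desiderata and Optimal Tightness

A *procedure* knows $\ell$ and the parameters, but not $\mathcal D$. It starts at $\hat\lambda_0=\lambda_{\rm safe}$. In round $t$ it receives $n$ fresh i.i.d. samples from $\mathcal D(\hat\lambda_{t-1})$. It then picks any $\hat\lambda_t\in\Lambda$, using all past data and possibly randomization. It stops after some round $\hat T$. The requirements are:

- **(i) Safe transitions:** $R(\hat\lambda_{t-1},\hat\lambda_t)\le\alpha$ for $1\le t\le\hat T$.
- **(ii) Safe deployments:** $R(\hat\lambda_t)\le\alpha$ for $0\le t\le\hat T$.
- **(iii) Tight output:** $R(\hat\lambda_{\hat T})\ge\alpha-\varepsilon$.

**Definition 2.1.** A procedure is *$(\varepsilon,\delta)$-valid* if, on every admissible problem, (i)–(iii) hold together with probability at least $1-\delta$. The *optimal tightness* $\varepsilon^*(n,T,\delta)$ is the infimum of those $\varepsilon>0$ for which some $(\varepsilon,\delta)$-valid procedure always has $\hat T\le T$.

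## 3 Optimal Performative Risk Control

### 3.1 Our Procedure

We divide $\Lambda$ into short cells and cross them one at a time. The thresholds never increase, although one threshold may be kept for several rounds.

> **Screen and audit.** At each cell, first *screen* it by pooling the data from several recent deployments. If the evidence of safety is strong, cross the cell. Otherwise *audit* it with fresh batches of growing size and increasingly strict cutoffs. Cross as soon as one batch meets its cutoff. If none does, return a point inside the cell.

Pooling gives the optimal constant. The audit removes the logarithmic factor: whatever the risk of a cell, its audit is unlikely to last long and then allow a crossing. The cost of a union bound is therefore paid essentially once, at the last cell.

### 3.2 Technical Details

The inputs are:

- a starting point $\lambda_0$, equal to $\lambda_{\rm safe}$ unless stated otherwise;
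- a tightness $\varepsilon\in(0,\alpha)$;
- a cell width $h>0$ and a margin $\zeta>0$ with $\zeta+2\tau h\le\varepsilon$;
- an integer number $b\ge0$ of screening rounds per cell.

Set

$$A=3+\log\frac1\delta,\qquad v=\max_{\alpha-\varepsilon\le p\le\alpha}p(1-p),\qquad r=\Big\lceil\frac{32vA}{n\zeta^2}\Big\rceil .$$

**Choice of cells.** Let $K=\lceil(\lambda_0-\lambda_{\min})/h\rceil$ and $\lambda_k=\max\{\lambda_0-kh,\lambda_{\min}\}$. Cell $k$ is $[\lambda_k,\lambda_{k-1}]$. Define

$$\mu_j=\alpha-j\tau h,\qquad \nu_j=\alpha-\varepsilon+\zeta+j\tau h,\qquad m=\max\{j:\nu_j\le\mu_j\}\ge1 .$$

Put $q_k=R(\lambda_{k-1},\lambda_k)$. Cell $k$ is *low* if $q_k\le\nu_1$ and *high* otherwise. It is *dangerous* if $q_k>\mu_1$. Dangerous cells are high, and cell $K$ is dangerous by (3).

**Choice of screen.** Let $S_k$ be the $nb$ screening samples drawn at $\lambda_k$. For $k\ge m$, put

$$E_k=\prod_{j=1}^m\ \prod_{z\in S_{k-j}}\Big[\frac{\nu_j}{\mu_j}\,\ell(z,\lambda_k)+\frac{1-\nu_j}{1-\mu_j}\big(1-\ell(z,\lambda_k)\big)\Big].$$

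The power of this statistic is governed by

$$I=\frac{nb}{2v}\sum_{j\ge1}(\varepsilon-\zeta-2j\tau h)_+^2 .$$

**Choice of audit.** Stage $i$ has margin $d_i=2^{-i-1}\zeta$ and cutoff $a_i=\alpha-\varepsilon+\tau h+3d_i$. Thus

$$a_1+d_1=\nu_1,\qquad a_i-d_i=a_{i+1}+d_{i+1}>\alpha-\varepsilon+\tau h.\tag{4}$$

The number of stages $J_k$ is the least $J\ge1$ with $2^{J-1}A\ge A+2\log k$.

**Algorithm 1.** For $k=1,\dots,K$:

1. If $b\ge1$, deploy $\lambda_{k-1}$ for $b$ rounds to obtain $S_{k-1}$. If moreover $k\ge m$ and $E_k\ge e^A$, *pass* the cell, that is, continue with $k+1$.
2. Otherwise, do the following for $i=1,\dots,J_k$. Deploy $\lambda_{k-1}$ for $8^{i-1}r$ rounds, and let $\hat R_i(\lambda)$ be the average of $\ell(z,\lambda)$ over these new samples. If $\hat R_i(\lambda_k)\le a_i$, pass the cell.
3. If no stage passes, return the largest $\lambda$ in cell $k$ with $\hat R_{J_k}(\lambda)\ge a_{J_k}$.

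If every cell is passed, return $\lambda_{\min}$.

### 3.3 Theoretical Guarantees

Unlike (1), the first guarantee imposes no relation between $n$ and $\varepsilon$.

**Theorem 3.1 (Risk control of Algorithm 1).** *Consider an admissible problem with $R(\lambda_0)\le\alpha$. With probability at least $1-\delta$, Algorithm 1 satisfies (i)–(iii) and the following bounds.*

*(a) If $b=0$, then $\hat T\le57\,rk_*$, where $k_*\le K$ is the index of the first high cell.*

*(b) If $b\ge1$ and $I>A$, then with $B=(I-A)^2/(4I)$,*

$$\hat T\le Kb+17r\Big(m+\frac{K+mA}{B}\Big)+10r(1+\log K)^3 .$$

Our main result says that this procedure is optimal.

**Theorem 3.2 (Optimal tightness).**

*(a) For all $n,T\ge1$, $\tau,L>0$, $\alpha\le1/2$ and $\delta\le1/4$, with $\bar\varepsilon$ as in (2),*

$$c_0\min\{\alpha,\bar\varepsilon\}\le\varepsilon^*(n,T,\delta)\le C\min\{\alpha,\bar\varepsilon\}.$$

*(b) Fix $\alpha\in(0,1)$, $\tau$ and $L$. Let $\varepsilon_0$ be the unique solution of*

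$$\sum_{j\ge1}\Big(\varepsilon_0-\frac{2j\tau L}{T}\Big)_+^2=\frac{2\alpha(1-\alpha)\log(1/\delta)}{n}.\tag{5}$$

*Along any sequence $(n,T,\delta)$ with $T\to\infty$, $\delta\to0$ and $\log(1/\delta)=o(nT)$,*

$$\varepsilon^*(n,T,\delta)=(1+o(1))\,\varepsilon_0 .$$

*The upper bounds are attained by Algorithm 1 cut off at round $T$, or trivially by staying at $\lambda_{\rm safe}$. The lower bounds hold even without requirement (i).*

To interpret (5), consider steps of length $L/T$. Data collected $j$ steps before a threshold of risk $\alpha-\varepsilon$ can show a mean loss as high as $\alpha-\varepsilon+j\tau L/T$. Before a threshold of risk $\alpha$, they can show one as low as $\alpha-j\tau L/T$. Equation (5) says that the total information separating these cases is $\log(1/\delta)$. Condition (1) uses only the term $j=1$.

By (10) in the appendix,

$$\max\Big\{\frac{2\tau L}T,\,w\Big\}\le\varepsilon_0\le\frac{2\tau L}T+w,\qquad w=\Big(\frac{12\sigma^2\tau L\log(1/\delta)}{nT}\Big)^{1/3}.\tag{6}$$

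This gives the constant 12 in the introduction. It is attained whenever $T\varepsilon\to\infty$.

## 4 Extension

**Adapting to the risk curve.** The cube-root term comes from risks that stay close to $\alpha$ over a long range. To benefit from easier problems, define the *headroom*

$$G(\lambda)=\alpha-\max_{\lambda'\ge\lambda}R(\lambda').$$

Given $\varepsilon<\alpha$, put $\varepsilon_{(i)}=2^i\varepsilon$, and let $i_0$ be the largest $i$ with $\varepsilon_{(i)}<\alpha$.

**Algorithm 2.** For $i=i_0,\dots,0$, run Algorithm 1 from the previous output, initially $\lambda_{\rm safe}$. Use tightness $\varepsilon_{(i)}$, failure probability $\delta/(2(i+1)^2)$, $b=0$, $\zeta=\varepsilon_{(i)}/2$ and $h=\varepsilon_{(i)}/(8\tau)$.

**Theorem 4.1 (Cost of a given risk curve).** *Let $\alpha\le1/2$ and $\delta\le1/4$.*

*(a) On every admissible problem, with probability at least $1-\delta$, Algorithm 2 satisfies (i)–(iii) and*

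$$\hat T\le C\Big[\log\frac{2\alpha}{\varepsilon}+\frac{\alpha A}{n\varepsilon^2}+\tau\int_{\{G\ge\varepsilon/4\}}\Big(\frac1G+\frac{\alpha\,(A+\log\log_2(8G/\varepsilon))}{nG^3}\Big)d\lambda\Big].$$

*Suppose in addition that $G(\lambda)\ge\omega(\lambda-\lambda^*)$ for $\lambda\ge\lambda^*$, where $\lambda^*$ is the largest zero of $G$ and $\omega>0$. Then on the same event,*

$$\hat T\le C\Big(1+\frac\tau\omega\Big)\Big(\log\frac{2\alpha}\varepsilon+\frac{\alpha A}{n\varepsilon^2}\Big).$$

*(b) Let $f$ be continuous and non-increasing on $\Lambda$, with $f(\lambda_{\rm safe})=0$ and $f(\lambda_{\min})>\alpha$. There is an admissible problem with $R=\min\{f,3\alpha/2\}$ on which every $(\varepsilon,\delta)$-valid procedure has*

$$\mathbb E\hat T\ge c_0\,\tau\int_{\{\varepsilon<G\le\alpha/8\}}\Big(\frac1G+\frac{\alpha\log(1/\delta)}{nG^3}\Big)d\lambda .$$

Under the slope condition, and with the other parameters fixed, $T$ rounds give tightness $O((nT)^{-1/2})$ once $T$ exceeds a sufficiently large multiple of $\log(2n)$. This is the rate of ordinary calibration with all $nT$ samples. Algorithm 2 does not need to know $\omega$.

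**Quantile-based risks.** Theorem 4.2 of Li et al. treats risks $R_\psi=\int_0^1\psi(p)F^{-1}(p)\,dp$, where $F$ is the distribution function of the loss and $\psi$ is a probability density. Their hypotheses imply (3) for $R_\psi$ by Hölder's inequality. Our rates carry over to bounded $\psi$, which includes conditional value-at-risk.

**Corollary 4.2.** *Suppose that $\psi\le\Psi$ and that the assumptions of Section 2.1 hold with $R_\psi$ in place of $R$. Take $b=0$ and $v=\Psi^2/2$, and let $\hat R_i$ be the plug-in estimate of $R_\psi$. Then the upper bounds of Theorems 3.2(a) and 4.1(a) hold for $R_\psi$, with $\alpha/n$ replaced by $v/n$.*

## 5 Conclusion

For bounded losses, we have determined the optimal tightness of performative risk control up to universal constants in finite samples, and exactly in the limit. Three limitations remain. The exact constant requires $\delta\to0$, although arbitrarily slowly. The integrals in Theorem 4.1 differ in their ranges and by an iterated logarithm. Finally, the finite-sample constants are not optimized and we report no experiments, so we do not claim a numerical advantage at small budgets.

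## Appendix A: Proofs

### A.1 Basic bounds

Write $\delta_0=e^{-A}<\delta/20$. The Bernoulli relative entropy satisfies

$$\mathrm{kl}(p,q)=\int_p^q\frac{t-p}{t(1-t)}\,dt.\tag{7}$$

Hence $\mathrm{kl}(p,q)\ge(p-q)^2/(2v)$ for $p,q\in[\alpha-\varepsilon,\alpha]$, and $\mathrm{kl}(p,q)$ increases as $q$ moves away from $p$.

Consider an average of $N$ i.i.d. variables in $[0,1]$ with mean $q$. Theorem 1 of Hoeffding (1963) bounds by $e^{-N\mathrm{kl}(p,q)}$ the probability that it is at least $p$ when $p>q$, or at most $p$ when $p<q$.

Audit stage $i$ has $N=8^{i-1}rn$ samples, so $Nd_i^2/(2v)\ge2^{i-1}A$. By (4), the numbers $a_i\pm d_i$ lie in $[\alpha-\varepsilon,\alpha]$. Put $\pi_i=\exp(-2^{i-1}A)\le\delta_0^{\,i}$. For fixed $\lambda$, we obtain

$$\begin{aligned}R(\lambda_{k-1},\lambda)\le a_i-d_i&\ \Longrightarrow\ \mathbb P(\hat R_i(\lambda)\ge a_i)\le\pi_i,\\ R(\lambda_{k-1},\lambda)\ge a_i+d_i&\ \Longrightarrow\ \mathbb P(\hat R_i(\lambda)\le a_i)\le\pi_i.\end{aligned}\tag{8}$$

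Monotonicity and (3) give

$$R(\lambda)\le R(\lambda_{k-1},\lambda')+\tau h\qquad\text{for }\lambda_k\le\lambda'\le\lambda\le\lambda_{k-1}.\tag{9}$$

Finally, let $\Phi(g,s)=\sum_{j\ge1}(g-js)_+^2$ for $g,s>0$. This function is homogeneous of degree two. Comparison with integrals gives

$$\frac{(g-s)_+^3}{3s}\le\Phi(g,s)\le\frac{g^3}{3s}.\tag{10}$$

### A.2 The audit and the screen

**Lemma A.1 (Audit).** *Conditionally on the history at the start of an audit of cell $k$, the following hold.*

*(a) If the cell is high, the audit passes it with probability at most $2\delta_0$.*

*(b) Let $W$ be the number of rounds in the audit if it passes at a stage $i\ge2$, and let $W=0$ otherwise. Then $\mathbb EW\le16r\delta_0$, whatever the value of $q_k$.*

*(c) Outside an event of probability $2\delta_0/k^2$, any point $\hat\lambda$ returned in step 3 satisfies $R(\hat\lambda)\ge\alpha-\varepsilon$, and either $\hat\lambda=\lambda_{k-1}$ or $R(\lambda_{k-1},\hat\lambda)\le\nu_1$.*

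*(d) The audit lasts at most $10r(1+\log k)^3\le40rk$ rounds.*

*Proof.* (a) We have $q_k>\nu_1\ge a_i+d_i$ for all $i$. By (8), the probability of passing is at most $\sum_i\delta_0^{\,i}\le2\delta_0$.

(b) Passing at stage $i\ge2$ requires both $\hat R_{i-1}(\lambda_k)>a_{i-1}$ and $\hat R_i(\lambda_k)\le a_i$. If $q_k\le a_{i-1}-d_{i-1}$, the first event has probability at most $\pi_{i-1}$. Otherwise $q_k>a_i+d_i$ by (4), and the second has probability at most $\pi_i$. The first $i$ stages take at most $8^ir/7$ rounds. Therefore

$$\mathbb EW\le\sum_{i\ge2}\frac{8^ir}{7}\,\delta_0^{\,i-1}=\frac{64r\delta_0}{7(1-8\delta_0)}\le16r\delta_0 .$$

(c) Put $J=J_k$ and $f=R(\lambda_{k-1},\cdot)$. Both $f$ and $\hat R_J$ are continuous and non-increasing. Consider the event that, for all $\lambda$ in the cell,

$$f(\lambda)\le a_J-d_J\Rightarrow\hat R_J(\lambda)<a_J,\qquad f(\lambda)\ge a_J+d_J\Rightarrow\hat R_J(\lambda)>a_J .$$

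It suffices to check the first implication at the smallest point satisfying its premise, and the second at the largest such point, when these exist. These points are deterministic. By (8), the event fails with probability at most $2\pi_J\le2\delta_0/k^2$.

On this event, $\hat R_J(\hat\lambda)\ge a_J$ implies $f(\hat\lambda)>a_J-d_J>\alpha-\varepsilon+\tau h$. Thus $R(\hat\lambda)\ge\alpha-\varepsilon$ by (3). If $\hat\lambda<\lambda_{k-1}$, continuity gives $\hat R_J(\hat\lambda)=a_J$, so $f(\hat\lambda)<a_J+d_J\le\nu_1$.

(d) Minimality of $J_k$ and $A\ge3$ give $2^{J_k-1}\le2(1+\log k)$. Hence $8^{J_k}r/7\le10r(1+\log k)^3$. Also $(1+\log k)^3\le27e^{-2}k\le4k$. ∎

The grid is deterministic, so we may regard $S_0,\dots,S_{K-1}$ as drawn independently in advance. Then $E_k$ is defined whether or not cell $k$ is reached.

**Lemma A.2 (Screen).** *Let $b\ge1$.*

*(a) If cell $k\ge m$ is dangerous, then $\mathbb P(E_k\ge e^A)\le\delta_0$.*

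*(b) Suppose $I>A$. Let $Q$ count the low cells $k\ge m$ with $E_k<e^A$. Then $\mathbb P(Q>(K+mA)/B)\le\delta_0$.*

*Proof.* For $z\in S_{k-j}$, the mean of $\ell(z,\lambda_k)$ is within $(j-1)\tau h$ of $q_k$. It is therefore at least $\mu_j$ if the cell is dangerous, and at most $\nu_j$ if the cell is low. The corresponding factor of $E_k$ is a positive, affine, non-increasing function of the loss, equal to $1$ at $\mu_j$.

(a) The factors are independent with means at most $1$. Apply Markov's inequality.

(b) Fix a low cell and $\rho\in(0,1)$, and drop the index $j$. The $(-\rho)$-th power of a factor is convex and non-decreasing in the loss. Its mean is thus at most its mean under a Bernoulli$(\nu)$ loss, which is

$$Z=\nu^{1-\rho}\mu^\rho+(1-\nu)^{1-\rho}(1-\mu)^\rho .$$

Let $p=\nu^{1-\rho}\mu^\rho/Z$. Its log-odds lie between those of $\nu$ and $\mu$, so $p\in[\nu,\mu]$. Substitution and (7) give

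$$-\log Z=(1-\rho)\,\mathrm{kl}(p,\nu)+\rho\,\mathrm{kl}(p,\mu)\ge\frac{(1-\rho)(p-\nu)^2+\rho(\mu-p)^2}{2v}\ge\frac{\rho(1-\rho)(\mu-\nu)^2}{2v}.$$

Multiplying over the factors and taking $\rho=(I-A)/(2I)$ yields

$$\mathbb P(E_k<e^A)\le e^{\rho A}\,\mathbb EE_k^{-\rho}\le e^{\rho A-\rho(1-\rho)I}=e^{-B}.$$

Each indicator $Q_k$ counted by $Q$ therefore has $\mathbb Ee^{BQ_k}\le2$. Indicators whose indices agree modulo $m$ use disjoint batches and are independent. Hölder's inequality over the $m$ residue classes gives $\mathbb Ee^{BQ/m}\le2^{K/m}$. Markov's inequality now bounds the probability in (b) by $2^{K/m}e^{-K/m-A}\le\delta_0$. ∎

### A.3 Upper bounds

*Proof of Theorem 3.1.* Let $M=k_*-1$ in case (a) and $M=m+(K+mA)/B$ in case (b). We exclude the following events, omitting those that do not apply.

1. The first dangerous cell passes its screen. This has probability at most $\delta_0$.
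2. The first high cell to be audited passes its audit. This has probability at most $2\delta_0$.
3. The conclusion of Lemma A.1(c) fails in some audit. This has probability at most $\sum_k2\delta_0/k^2\le4\delta_0$.
4. The sum of $W$ over the first $\lfloor M\rfloor$ audits exceeds $16rM$. By Lemma A.1(b) and Markov's inequality, this has probability at most $\delta_0$.
5. In case (b), $Q>(K+mA)/B$. This has probability at most $\delta_0$.

Their total probability is at most $9\delta_0<\delta$. Assume that none occurs.

*Parts (i) and (ii).* An audit that does not pass ends the run. Since event 2 is excluded, audits pass only low cells. Since event 1 is also excluded, the first dangerous cell is not passed. Hence the algorithm returns in step 3, and every passed cell has $q_k\le\alpha-\tau h$.

For a move from $\lambda_{k-1}$ to $\lambda_k$, this inequality gives (i), and (9) gives (ii). The final move is covered in the same way by Lemma A.1(c), since $\nu_1\le\alpha-\tau h$. In a round where the threshold is unchanged, (i) is the same as (ii).

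*Part (iii).* This is part of Lemma A.1(c).

*Number of rounds.* At most $M$ audits pass. In case (a), they all precede cell $k_*$. In case (b), each concerns a cell $k<m$ or a cell counted by $Q$. Only the last audit fails to pass, so the passing audits are among the first $\lfloor M\rfloor$. Each lasts at most $r+W$ rounds, for a total of at most $17rM$.

Add at most $Kb$ screening rounds, and bound the last audit by Lemma A.1(d). This gives (b). In case (a), the last audit has index at most $k_*$, so the total is at most $17r(k_*-1)+40rk_*\le57rk_*$. ∎

If the bound in Theorem 3.1 is at most $T$, then cutting the algorithm off at round $T$ preserves validity.

*Proof of the upper bound in Theorem 3.2(a).* Put $\varepsilon=C\bar\varepsilon$. If $\varepsilon\ge\alpha$, stay at $\lambda_{\rm safe}$, which has tightness $\alpha$. Otherwise take $b=0$, $\zeta=\varepsilon/2$ and $h=\varepsilon/(4\tau)$. Since $v\le\alpha$, we have $K=\lceil X\rceil$ and $r\le\lceil Y\rceil$, where

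$$X=\frac{4\tau L}{\varepsilon},\qquad Y=\frac{128\alpha A}{n\varepsilon^2}.$$

Also $A\le4\log(1/\delta)$. For large $C$, the three terms of (2) therefore make $X$, $XY$ and $Y$, respectively, at most $T/228$.

If $T\ge228$, then $57rK\le57(1+X)(1+Y)\le T$. If $T<228$, then $K=r=J_1=1$, and the algorithm uses one round. ∎

*Proof of the upper bound in Theorem 3.2(b).* Let $s=2\tau L/T$. By (6), $s\le\varepsilon_0\to0$. Fix $\eta\in(0,1)$ and choose

$$b=\Big\lceil\frac{\eta\varepsilon_0}{s}\Big\rceil,\qquad h=\frac{(1+\eta)bL}{T},\qquad\zeta=\eta\varepsilon_0,\qquad\varepsilon=(1+\eta)^2\varepsilon_0+\zeta .$$

Then $\eta\varepsilon_0\le bs\le(1+\eta)\varepsilon_0$ and $2\tau h=(1+\eta)bs$. It follows that $\zeta+2\tau h\le\varepsilon$ and $m\le2/\eta$. Moreover $v\to\sigma^2$, $K\to\infty$ and $Kb=(1+o(1))T/(1+\eta)$.

For integers $i$ with $(j-1)b<i\le jb$, we have

$$\varepsilon_0-is\le\varepsilon_0+(b-1)s-jbs\le(1+\eta)\varepsilon_0-jbs .$$

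Summing over these blocks gives $\Phi(\varepsilon_0,s)\le b\,\Phi((1+\eta)\varepsilon_0,bs)$. By homogeneity and (5), eventually

$$I=\frac{nb}{2v}(1+\eta)^2\,\Phi\big((1+\eta)\varepsilon_0,bs\big)\ge(1+\eta)^2\frac{\sigma^2}{v}\log\frac1\delta\ge(1+\eta)A .$$

Thus $B\ge\eta^2A/8$. Since $A\to\infty$, we get $m+(K+mA)/B=o(K)$.

By (10),

$$\frac{2\sigma^2\log(1/\delta)}{n}\le\frac{\varepsilon_0^3}{3s}\le\frac{\varepsilon_0^2\,b}{3\eta},$$

so $r=O(b)$ for fixed $\eta$. The bound in Theorem 3.1(b) is therefore $(1+o(1))Kb$, which is eventually at most $T$. Hence $\limsup\varepsilon^*/\varepsilon_0\le(1+\eta)^2+\eta$. Let $\eta\to0$. ∎

### A.4 Lower bounds

In this section we index thresholds by $x=\lambda_{\rm safe}-\lambda\in[0,L]$. We write $[y]_a^b$ for the projection of $y$ onto $[a,b]$.

**Proposition A.3.** *Let $0<g\le\frac12\min\{\alpha,1-\alpha\}$ and $\eta\in(0,1)$. Put*

$$\theta=\frac{2g}{\min\{\alpha,1-\alpha\}},\qquad\tau'=\frac{\tau}{1+\theta},\qquad\underline v=(\alpha-g)(1-\alpha-g),\qquad s_0=\frac{(1-\eta)L}{T},$$

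$$H=\frac{n}{2\underline v}\sum_{j=1}^T(g-2j\tau's_0)_+^2 .$$

*Suppose that some $u>H$ satisfies*

$$\delta e^u+\frac{4H}{(u-H)^2}<(1-\delta)\eta.\tag{11}$$

*Then no procedure with $\hat T\le T$ guarantees (ii) and (iii) with probability $1-\delta$ for any $\varepsilon<g$. In particular, $\varepsilon^*\ge g$.*

*Proof.* Suppose such a procedure exists. By repeating its output, we may assume that it chooses $x_0=0,x_1,\dots,x_T$. Fix $p\in(\alpha-g,\alpha-\varepsilon)$ and $\kappa\in(0,L/2)$ with $p+g-\tau\kappa>\alpha$.

*Step 1: a family of problems.* For $z\in\mathbb R$, put

$$\bar z=[z]_0^{L-\kappa},\qquad\ell(z,x)=\big[(x-\bar z)/\kappa\big]_0^1 .$$

This loss is continuous and non-decreasing in $x$. It equals $0$ at $x=0$ and $1$ at $x=L$.

For $c\in(0,L]$, let $\beta_c(x)=[g-2\tau'(c-x)]_0^g$, and let $\beta_\infty=0$. In problem $P_c$, deploying $x$ produces $z=x+(U-p)/\tau'$. Here $U$ has density $1+\beta_c(x)/p$ on $[0,p]$ and $1-\beta_c(x)/(1-p)$ on $(p,1]$. Both values lie in $[1-\theta,1+\theta]$ and are positive. The distribution function of $z$ is

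$$F_x(y)=t+\beta_c(x)\phi(t),\qquad t=[p+\tau'(y-x)]_0^1,\qquad\phi(t)=\min\Big\{\frac tp,\frac{1-t}{1-p}\Big\}.$$

For fixed $y$, this is continuous and piecewise smooth in $x$. It is constant on intervals where $t\in\{0,1\}$. Elsewhere its derivative is almost everywhere

$$-\tau'\big(1+\beta_c(x)\phi'(t)\big)+\beta_c'(x)\phi(t).$$

Since $|\beta_c\phi'|\le\theta$ and $0\le\beta_c'\phi\le2\tau'$, the derivative has absolute value at most $\tau'(1+\theta)=\tau$.

For $a\in[0,1)$, the probability that $\ell(z,y)>a$ is $0$, $1$ or $F_x(y-\kappa a)$. Which case applies does not depend on $x$. On the line, $W_1$ is the integral of the absolute difference of distribution functions. So the law of $\ell(z,y)$ is $\tau$-Lipschitz in $x$ for $W_1$, and every $P_c$ is admissible.

Under $P_\infty$, every $x\le L-\kappa$ has risk at most $F_x(x)=p<\alpha-\varepsilon$. Under $P_c$ with $c\in[\kappa,L]$, every $x\ge c$ has risk at least

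$$F_x(x-\kappa)\ge p+g-\tau\kappa>\alpha,$$

because $z$ has density at most $\tau$. With $t_c=\min\{t:x_t\ge c\}$, the assumed guarantee implies

$$P_\infty(x_T>L-\kappa)\ge1-\delta,\qquad P_c(t_c\le T)\le\delta\quad(\kappa\le c\le L).\tag{12}$$

*Step 2: a fixed point is rarely crossed on little evidence.* Call $c$ *rushed* if

$$t_c\le T\quad\text{and}\quad\frac n{2\underline v}\sum_{t<t_c}\beta_c(x_t)^2\le H .$$

Fix $c\in[\kappa,L]$. For one sample drawn at $x$, the log-likelihood ratio of $P_\infty$ to $P_c$ is that of Bernoulli$(p)$ to Bernoulli$(p+\beta)$, where $\beta=\beta_c(x)$. On $[p,p+g]$ we have

$$t(1-t)\ge p(1-p-g)\ge\max\{\underline v,\ p(1-p)/2\}.$$

Under $P_\infty$, this log-likelihood ratio therefore has mean at most $\beta^2/(2\underline v)$, by (7). Its variance is

$$p(1-p)\Big(\int_p^{p+\beta}\frac{dt}{t(1-t)}\Big)^2\le\frac{2\beta^2}{\underline v}.$$

Let $Z$ be the total log-likelihood ratio of the batches drawn at $x_t$ for $t<\min\{t_c,T\}$. These batches and the procedure's internal randomness determine whether $c$ is rushed. Changing measure and using (12),

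$$P_\infty(c\text{ rushed},\ Z\le u)\le e^uP_c(t_c\le T)\le\delta e^u .$$

Next, sum the centered log-likelihood ratios of the batches with $t<\min\{t_c,T\}$ and $\frac n{2\underline v}\sum_{i\le t}\beta_c(x_i)^2\le H$. Whether a batch is included is known before it is drawn. The sum is thus the final value of a martingale with mean zero and variance at most $4H$. If $c$ is rushed and $Z>u$, this sum exceeds $u-H$. Chebyshev's inequality gives

$$P_\infty(c\text{ rushed})\le\delta e^u+\frac{4H}{(u-H)^2}.\tag{13}$$

*Step 3: a fast path rushes many points.* Let $D_t=\max_{i\le t}(x_i-is_0)$, so $D_0=0$. Suppose $D_t>D_{t-1}$, and take $c$ in the interval $(D_{t-1}+ts_0,\ x_t]$, which has length $D_t-D_{t-1}$. For $1\le j\le t$,

$$x_{t-j}\le D_{t-1}+(t-j)s_0<c-js_0 .$$

Hence $t_c=t$ and $\beta_c(x_{t-j})\le(g-2j\tau's_0)_+$, so $c$ is rushed. The intervals for different $t$ are disjoint because they have different values of $t_c$. On every path, the rushed points therefore have Lebesgue measure at least $D_T\ge x_T-(1-\eta)L$.

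Take expectations under $P_\infty$. By (12), (13) and Fubini's theorem, for all sufficiently small $\kappa$,

$$(1-\delta)(\eta L-\kappa)\le\kappa+L\Big(\delta e^u+\frac{4H}{(u-H)^2}\Big).$$

Letting $\kappa\to0$ contradicts (11). ∎

*Proof of the lower bound in Theorem 3.2(a).* Let $g$ be the smaller of $\alpha/2$ and one thirtieth of the largest term in (2). Take $\eta=4/5$. Then $\underline v\ge\alpha/8$ and $2\tau's_0\ge\tau L/(5T)$.

If the first term in (2) is the largest, then $H=0$. In the other two cases, (10) gives

$$H\le\frac{4n}\alpha\min\Big\{Tg^2,\ \frac{5Tg^3}{3\tau L}\Big\}\le\frac{\log(1/\delta)}{200}.$$

Take $u=\frac12\log(1/\delta)$. Since $\delta\le1/4$, the left side of (11) is at most $0.5+0.06$, while the right side is at least $0.6$. Hence $\varepsilon^*\ge g\ge\min\{\alpha,\bar\varepsilon\}/90$. ∎

*Proof of the lower bound in Theorem 3.2(b).* Fix $\eta\in(0,1)$ and put $g=(1-\eta)^2\varepsilon_0$. Then $g\to0$, $\tau'\to\tau$ and $\underline v\to\sigma^2$. Eventually $2\tau's_0\ge(1-\eta)^2\cdot2\tau L/T$. By homogeneity of $\Phi$ and (5), eventually

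$$H\le(1-\eta)^4\frac{\sigma^2}{\underline v}\log\frac1\delta\le(1-\eta)\log\frac1\delta .$$

With $u=(1-\eta/2)\log(1/\delta)$, the left side of (11) is at most

$$\delta^{\eta/2}+\frac{16}{\eta^2\log(1/\delta)}\ \to\ 0 .$$

Thus $\liminf\varepsilon^*/\varepsilon_0\ge(1-\eta)^2$. Let $\eta\to0$. ∎

### A.5 Proofs for the extension

*Proof of Theorem 4.1(a).* Apply Theorem 3.1 to each phase, conditionally on the success of the earlier ones. The failure probabilities sum to less than $\delta$. Assume that no event excluded in its proof occurs in any phase. Then (i)–(iii) hold.

We claim that the starting point $\lambda_0$ of phase $i$ satisfies

$$R(\lambda_0)\ge\alpha-2\varepsilon_{(i)},\qquad G(\lambda_0)\ge\varepsilon_{(i)}/4 .$$

This holds for $i=i_0$, because $2\varepsilon_{(i_0)}\ge\alpha$ and $G(\lambda_{\rm safe})=\alpha$. In phase $i$, only low cells are passed, and $\nu_1+\tau h=\alpha-\varepsilon_{(i)}/4$. By (9) and Lemma A.1(c), all points traversed in the phase have risk at most $\alpha-\varepsilon_{(i)}/4$. Its output has risk at least $\alpha-\varepsilon_{(i)}$. This proves the claim for phase $i-1$.

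Let $\Lambda_i=\{\varepsilon_{(i)}/4\le G\le2\varepsilon_{(i)}\}$, and let $|\Lambda_i|$ be its length. By the claim and (9), the cells preceding the first high cell of phase $i$ lie in $\Lambda_i$. Thus $(k_*-1)h\le|\Lambda_i|$, and Theorem 3.1(a) gives

$$\hat T\le57\sum_{i=0}^{i_0}\Big(1+\frac{8\tau|\Lambda_i|}{\varepsilon_{(i)}}\Big)\Big(1+\frac{128\alpha A_i}{n\varepsilon_{(i)}^2}\Big),\qquad A_i=A+\log\big(2(i+1)^2\big).$$

We have $i_0+1\le\log_2(2\alpha/\varepsilon)$ and $\sum_iA_i4^{-i}\le CA$. On $\Lambda_i$, we have $1/\varepsilon_{(i)}\le2/G$ and $i+1\le\log_2(8G/\varepsilon)$. Each point belongs to at most four of the sets $\Lambda_i$. Expanding the product now gives the first bound. Under the slope condition, $|\Lambda_i|\le2\varepsilon_{(i)}/\omega$, which gives the second. ∎

*Proof of Theorem 4.1(b).* Use the coordinate $x$ of Appendix A.4, and put $p=3\alpha/2$. In the base problem, $z\sim\mathrm{Bernoulli}(p)$ at every deployment and $\ell(z,x)=z\min\{f(x),p\}/p$. We may assume $\mathbb E\hat T<\infty$.

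Fix $c$ with $\varepsilon<G(c)\le\alpha/8$. Write $g=G(c)$ and $w(c)=2g/\tau$. In the alternative problem, the Bernoulli parameter at $x$ is $p+[2g-\tau(c-x)]_0^{2g}\le7/8$. Both problems are admissible and $\tau$-sensitive for $W_1$. In the alternative, every $x\ge c$ has risk at least $(\alpha-g)(1+2g/p)>\alpha$.

The event that the procedure chooses some $x_t\ge c$ thus has probability at most $\delta$ in the alternative. By (iii), it has probability at least $1-\delta$ in the base problem. Let $N_c$ count the rounds spent in $(c-w(c),c)$ before the procedure first reaches $c$ or stops. Until that time, the two problems differ only in these rounds.

Reaching $c$ with $N_c=0$ has the same probability in both problems. Hence $\mathbb EN_c\ge1-2\delta\ge1/2$.

By (7), each sample in a counted round has relative entropy at most $11g^2/\alpha$. The chain rule and the data-processing inequality for relative entropy, used as in Kaufmann et al. (2016, Lemma 1), give

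$$\frac{11ng^2}{\alpha}\,\mathbb EN_c\ge\mathrm{kl}(1-\delta,\delta)\ge\frac13\log\frac1\delta .$$

Together, these bounds show that $\mathbb EN_c\ge c_0\big(1+\alpha\log(1/\delta)/(nG(c)^2)\big)$.

A round at $x$ contributes to $N_c$ only if $0<c-x<w(c)$. If there are such $c$, let $c^*$ be their supremum. Since $w$ is non-increasing, each of them has $w(c)\ge c^*-x$. The integral of $1/w(c)$ over them is therefore at most $1$. Summing over rounds,

$$\hat T\ge\int_{\{\varepsilon<G\le\alpha/8\}}\frac{N_c}{w(c)}\,dc .$$

Taking expectations completes the proof. ∎

*Proof of Corollary 4.2.* When $b=0$, the upper-bound proofs use only (3), (8), the endpoint conditions, and continuity and monotonicity of the true and estimated risks in the evaluation threshold.

Monotonicity holds because quantiles respect pointwise order. For distribution functions $F,F'$ on $[0,1]$,

$$|R_\psi(F)-R_\psi(F')|\le\Psi\,W_1(F,F')\le\Psi\|F-F'\|_\infty .$$

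The first inequality and dominated convergence give continuity. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $N$ i.i.d. samples satisfies $\mathbb P(\|\hat F-F\|_\infty\ge d)\le2e^{-2Nd^2}$. With $v=\Psi^2/2$, an error of at least $d_i$ at stage $i$ therefore has probability at most

$$2e^{-Nd_i^2/v}\le2\pi_i^2\le\pi_i .$$

This is (8). The proofs now apply with $v$ in place of the bound $v\le\alpha$. ∎
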